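\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bI}{\bm{I}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bd}{\bm{\delta}}
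\newcommand{\bo}{\bm{\omega}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\hb}{\widehat{\bm{\beta}}}
\newcommand{\ob}{\overline{\bm{\beta}}}
\newcommand{\ho}{\widehat{\bm{\omega}}}
\newcommand{\hS}{\widehat{\bm{\Sigma}}}
\newcommand{\hO}{\widehat{\bm{\Omega}}}
\newcommand{\hH}{\widehat{H}}

\title{\bf A Short Proof of the Convergence Rate of the\\ Distributed Semi-Supervised Debiased Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed semi-supervised debiased (DISSD) estimator of Tu, Liu, Mao and Xu is a thresholded Newton step whose inverse covariance matrix is computed once, from labeled and unlabeled covariates. The proof of its convergence rate relies on an error bound for sparse precision matrix estimation and on several separate covering arguments. We give a short, self-contained proof that needs no such error bound. All that is required of the estimated matrix follows from its optimality condition and one comparison of objective values. A single bracketing bound then treats smooth losses, non-smooth losses and generalized linear models. The argument also removes the $\ell_q$-sparsity assumption on the precision matrix and improves the rate: the factor $s(\log p/n^*)^{(1-q)/2}$ multiplying the initial error becomes $(s\log p/n^*)^{1/2}$.
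\end{abstract}

\noindent{\it Keywords}: Debiasing; distributed estimation; unlabeled data; hard thresholding; bracketing

\section{Introduction}

Debiasing corrects a sparse estimator by one approximate Newton step \citep{zz14,vdg14,jm14}. When the data are spread over many machines, one may debias on each machine, average, and threshold \citep{lee17,battey18}, at the price of one high-dimensional inverse Hessian per machine. The DISSD estimator of \citet{tlmx} averages gradients instead. It uses a single estimate $\hO$ of the precision matrix $\bO=\bS^{-1}$, where $\bS=\E\bX\bX^\top$. This estimate is computed by the SCIO method of \citet{ll15} from $n^*$ covariates, most of which may be unlabeled.

The main result of \citet{tlmx} is the rate of one such step. Suppose that $\bb^*\in\mathbb R^p$ is $s$-sparse, that $m$ machines hold $n$ labeled observations each, and that the initial estimator has $\ell_2$-error $O(r_n)$. For a smooth loss and an $\ell_q$-sparse $\bO$, $0\le q<1$, their Theorem 1 states that
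\begin{equation}\label{eq:old}
|\hb^{(1)}-\bb^*|_\infty=O_\Prob\bigg(\sqrt{\frac{\log p}{mn}}+r_n\sqrt{\frac{s\log p}{mn}}+r_ns\Big(\frac{\log p}{n^*}\Big)^{(1-q)/2}+r_n^2\bigg),
\end{equation}
with $\ell_2$ and $\ell_1$ bounds that are larger by factors $\sqrt s$ and $s$. Their Theorem 2 is the version for non-smooth losses, in which the second term is $\sqrt{r_ns\log p/(mn)}$. Their Theorem 4 is the version for generalized linear models (GLM), in which the last term is $r_n^2s\log^2p$.

The original proof, which is the only one we know of, passes through a bound on $\|\hO-\bO\|_{L_1}$ imported from \citet{wwl23}. The iteration, however, only needs $\hO$ to have bounded row sums and $\bI-\hO\bS$ to have small entries. Our contribution has three parts.
\begin{itemize}
\item We derive these two properties in a few lines from the definition of SCIO. The theory of sparse precision matrix estimation then drops out of the proof, together with the sparsity assumption on $\bO$.
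\item We control every empirical process in the problem by one elementary lemma. It replaces three covering arguments and, for GLM, the use of restricted eigenvalue and sub-Weibull inequalities.
\item We obtain sharper bounds, and we justify the original threshold for non-smooth losses, where it can be smaller than the $\ell_\infty$ error bound.
\end{itemize}
Table \ref{tab:compare} compares the two proofs. Some assumptions that the original proof uses tacitly are stated here explicitly; see Section \ref{sec:identity}, Remark \ref{rem:band} and the discussion after Theorem \ref{thm:glm}.

\begin{table}[h]
\centering\small
\caption{The two analyses of one DISSD step.}\label{tab:compare}
\medskip
\begin{tabular}{lcc}
\hline
 & \citet{tlmx} & This paper\\ \hline
Control of $\hO$ & quoted rate for $\|\hO-\bO\|_{L_1}$ & direct (Lemma \ref{lem:scio})\\
Covering arguments & three & one (Lemma \ref{lem:unif})\\
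Assumption on $\bO$ & $\|\bO\|_{L_1}=O(1)$ and $\ell_q$-sparse & $\|\bO\|_{L_1}=O(1)$\\
Constraint on $n^*$ & $s=o\{(n^*/\log p)^{(1-q)/3}\}$ & $s=o(n^*/\log p)$\\
Error caused by $\hO$ & $r_ns(\log p/n^*)^{(1-q)/2}$ & $r_n(s\log p/n^*)^{1/2}$\\ \hline
\end{tabular}
\end{table}

The individual devices are known. Bounding a debiasing remainder by an entrywise residual times an $\ell_1$-error goes back to \citet{zz14} and \citet{jm14}. \citet{vdg19} does so with the population matrix $\bS$ and without sparsity of $\bO$. The bound on the rows of $\hO$ is the slow-rate argument for the Lasso. The closest result is Theorem 1 of \citet{cns}, which bounds the $\ell_1$-norm of the minimizer of a penalized quadratic of the same form; for the CLIME estimator of \citet{cll11} such a bound is immediate from the definition. Bracketing is classical \citep[Section 2.4]{vw96}. The thresholding step is adapted from \citet{lee17}, and the separation of the $s$ largest coordinates of a vector is borrowed from compressed sensing \citep{crt06}.

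\subsection{Paper Organization and Notations}

Section \ref{sec:ls} explains the idea for least squares. Sections \ref{sec:mest} and \ref{sec:glm} state the results for $M$-estimation and GLM, and Section \ref{sec:conclude} concludes. The Appendix contains complete proofs.

We write $|\bv|_q$ for the $\ell_q$-norm and $|\bv|_0$ for the number of nonzero entries. For a matrix, $|\cdot|_\infty$ is the largest absolute entry and $\|\cdot\|_{L_1}$ is the largest absolute column sum. Let $S=\supp(\bb^*)$ and $s=|S|\ge1$. Limits are taken as $p\to\infty$, and ``w.h.p.'' means with probability tending to one. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the constants in the assumptions. A variable $A$ is sub-Gaussian if $\E\exp(cA^2)\le C$ for such constants $c,C>0$. We put $\fE(F,\kappa)=\E(F^2e^{\kappa|F|})$.

There are $N=mn$ i.i.d.\ labeled pairs, and $\PN$ denotes the average over all of them. The first machine holds $n^*$ i.i.d.\ covariates, its $n$ labeled ones included, and $\hS$ is their second moment matrix. Throughout,
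\[
a=\sqrt{\frac{\log p}{N}},\qquad \lambda=\sqrt{\frac{\log p}{n^*}},\qquad \tau_0=a+\sqrt s\,\lambda r_n+r_n^2,\qquad \bd=\hb^{(0)}-\bb^*.
\]

\section{The Argument for Sparse Linear Regression}\label{sec:ls}

Let $Y=\bX^\top\bb^*+\epsilon$. The $l$-th row of $\hO$ is
\begin{equation}\label{eq:scio}
\ho_l\in\operatorname*{argmin}_{\bw\in\mathbb R^p}\Big\{\tfrac12\bw^\top\hS\bw-\be_l^\top\bw+\lambda_l|\bw|_1\Big\},
\end{equation}
where $\be_l$ is the $l$-th coordinate vector. For the square loss, DISSD computes $\ob^{(1)}=\hb^{(0)}+\hO\,\PN\bX(Y-\bX^\top\hb^{(0)})$ and then thresholds:
\begin{equation}\label{eq:thr}
\widehat\beta^{(1)}_l=\overline\beta^{(1)}_l\,\ind\big(|\overline\beta^{(1)}_l|\ge\tau\big).
\end{equation}
The error before thresholding is exactly
\[
\ob^{(1)}-\bb^*=(\bI-\hO\bS)\bd+\hO\big\{\PN\bX\epsilon+(\bS-\PN\bX\bX^\top)\bd\big\}.
\]
It is therefore enough to know that
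\begin{equation}\label{eq:two}
|\hO\bx|_\infty\lesssim|\bx|_\infty,\qquad |(\bI-\hO\bS)\bx|_\infty\lesssim\lambda|\bx|_1\qquad\text{for all }\bx\in\mathbb R^p.
\end{equation}
Indeed, for a sparse initial estimator $|\bd|_1\lesssim\sqrt s\,r_n$, which we assume to be small. The braces are then of order $a$ in each coordinate, and the error is of order $a+\sqrt s\,\lambda r_n$. The first inequality in \eqref{eq:two} comes from comparing the objective \eqref{eq:scio} at $\ho_l$ and at the $l$-th column $\bo_l$ of $\bO$. The second comes from the optimality condition.

\section{Convergence Rate for Sparse $M$-Estimation}\label{sec:mest}

\subsection{The Estimator and Its Error Decomposition}\label{sec:identity}

We keep the linear model, with $\epsilon$ independent of $\bX$, and write the loss as $f(Y-\bX^\top\bb)$. The function $f'$ is the sum of a locally absolutely continuous function with derivative $f''$ and a step function with fixed jumps $\Delta_1,\dots,\Delta_K$ at $x_1,\dots,x_K$. For a smooth loss $K=0$. Otherwise let $\rho$ be the density of $\epsilon$, $\cK$ a kernel and $h$ a bandwidth. Define
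\begin{gather*}
H=\E f''(\epsilon)+\sum_{k=1}^K\Delta_k\rho(x_k),\qquad \bG(\bu)=\PN\bX f'(\epsilon-\bX^\top\bu),\\
\hH(\bu)=\PN\Big\{f''(\epsilon-\bX^\top\bu)+\sum_{k=1}^K\frac{\Delta_k}{h}\cK\Big(\frac{\epsilon-\bX^\top\bu-x_k}{h}\Big)\Big\}.
\end{gather*}
Since $\epsilon-\bX^\top\bd=Y-\bX^\top\hb^{(0)}$, both $\bG(\bd)$ and $\hH=\hH(\bd)$ are averages of locally computable quantities. The DISSD step is $\ob^{(1)}=\hb^{(0)}+\hH^{-1}\hO\bG(\bd)$, followed by \eqref{eq:thr}. Hence
\begin{equation}\label{eq:id}
\hH\,(\ob^{(1)}-\bb^*)=(\hH-H)\bd+H(\bI-\hO\bS)\bd+\hO\{\bG(\bd)+H\bS\bd\}.
\end{equation}

As part of the model we require $H\ne0$ and finite second moments of $f'(\epsilon)$ and $f''(\epsilon)$. These requirements, like the independence of $\epsilon$ and $\bX$, are implicit in the proof of \citet{tlmx}. If $f$ or the law of $\epsilon$ varies with $p$, they are to hold uniformly: $|H|\asymp1$, $\E f''(\epsilon)^2\lesssim1$, and $f'(\epsilon)^2$ is uniformly integrable.

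\subsection{Theoretical Results for $M$-Estimation}\label{sec:mest_theory}

Call a random function $\xi(\bu)$ \emph{regular} if, for some constant $\kappa>0$,
\begin{equation}\label{eq:reg}
\fE\Big(\sup_{|\bw-\bu|_2\le t}|\xi(\bw)-\xi(\bu')|,\ \kappa\Big)\lesssim|\bu-\bu'|_2+\sqrt p\,t\qquad\text{for all }\bu,\bu'\in\mathbb R^p,\ t\ge0.
\end{equation}

\begin{condition}[Covariates]\label{c:X}
The variables $\bv^\top\bX$, $|\bv|_2=1$, are uniformly sub-Gaussian, and $\|\bO\|_{L_1}\le C_M$.
\end{condition}

\begin{condition}[Initial value and tuning]\label{c:init}
W.h.p.\ $|\bd|_2\lesssim r_n$ and $|\hb^{(0)}|_0\lesssim s$, where $r_n=o(s^{-1/2})$ and $s\log p=o(\min\{N,n^*\})$. Moreover $C_\lambda\lambda\le\lambda_l\lesssim\lambda$ and $\tau\ge C_\tau\tau_0$, where first $C_\lambda$ and then $C_\tau$ is a sufficiently large constant.
\end{condition}

\begin{condition}[Loss]\label{c:f}
We have $\E\bX f'(\epsilon)=\bm0$, the function $f''(\epsilon-\bX^\top\bu)$ is regular, and $\E|f''(\epsilon-\bX^\top\bu)-f''(\epsilon)|\lesssim|\bu|_2$ for all $\bu$.
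\end{condition}

\begin{condition}[Smooth loss]\label{c:s}
The function $f'$ is Lipschitz.
\end{condition}

\begin{condition}[Non-smooth loss]\label{c:ns}
The functions $\bv^\top\bX f'(\epsilon-\bX^\top\bu)$, $|\bv|_2=1$, are uniformly regular. The density $\rho$ is bounded and Lipschitz. The kernel $\cK$ is Lipschitz, vanishes outside $(-1,1)$ and has integral one.
\end{condition}

The initial estimator may depend on the data in any way. \citet{tlmx} assume \eqref{eq:reg} for $\bu=\bu'$ and without the factor $\sqrt p$. This implies our version, since the ball in \eqref{eq:reg} lies within distance $|\bu-\bu'|_2+t$ of $\bu'$. We allow the factor $\sqrt p$ so that Huber and median regression satisfy the conditions with constants free of $p$; see Appendix \ref{sec:examples}.

\begin{theorem}[Smooth loss]\label{thm:s}
Under Conditions \ref{c:X}--\ref{c:s}, w.h.p.\ $\supp(\hb^{(1)})\subseteq S$ and
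\[
|\hb^{(1)}-\bb^*|_\infty\le2\tau,\qquad|\hb^{(1)}-\bb^*|_2\le2\sqrt s\,\tau,\qquad|\hb^{(1)}-\bb^*|_1\le2s\tau.
\]
\end{theorem}

\begin{theorem}[Non-smooth loss]\label{thm:ns}
Assume Conditions \ref{c:X}--\ref{c:f} and \ref{c:ns}, let $h\asymp r_n$, and suppose that
\begin{equation}\label{eq:band}
s\log(p/r_n)=o(Nr_n).
\end{equation}
Then w.h.p.\ $|\hb^{(1)}|_0\lesssim s$ and
\[
|\hb^{(1)}-\bb^*|_\infty\lesssim\tau+\sqrt{\frac{r_ns\log p}{N}},\qquad|\hb^{(1)}-\bb^*|_2\lesssim\sqrt s\,\tau,\qquad|\hb^{(1)}-\bb^*|_1\lesssim s\tau.
\]
\end{theorem}

To recover Theorems 1 and 2 of \citet{tlmx}, note that their constraint on $n^*$ reads $s^{3/2}\lambda^{1-q}\to0$. It gives $\sqrt s\,\lambda\le s\lambda^{1-q}\to0$. Their threshold $\tau\asymp a+r_ns\lambda^{1-q}+r_n^2$ is therefore admissible in Condition \ref{c:init}; their proof also needs the constants in $\lambda_l$ and $\tau$ to be large. Substituting this threshold yields \eqref{eq:old} and its non-smooth version in all three norms. The choice $\tau=C_\tau\tau_0$ yields the sharper rate in Table \ref{tab:compare}.

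\begin{remark}\label{rem:band}
The original statement for non-smooth losses has no lower bound on $r_n$, but one is needed for the estimator to exist. In median regression with $\hb^{(0)}=\bb^*$ and $h=r_n=N^{-2}$, w.h.p.\ no residual falls in $(-h,h)$, so that $\hH=0$. The original proof obtains consistency of $\hH$ (its Lemma 3) only when $s\log p=o(Nr_n)$, and its union bounds presuppose $\log N\lesssim\log p$. Together these imply \eqref{eq:band}. Moreover, by \eqref{eq:L} below, \eqref{eq:band} holds automatically if $r_n\gtrsim\sqrt{s\log p/N}$. It is thus no restriction unless the initial rate is already better than the final one.
\end{remark}

The output of a step is again a sparse estimator, so the theorems can be iterated.

\begin{corollary}\label{cor:T}
In the setting of either theorem, suppose that $s(a+\lambda)\to0$, and fix $T$. Put $r^{(0)}=r_n$ and $r^{(t)}=\sqrt s\,\{a+\sqrt s\,\lambda r^{(t-1)}+(r^{(t-1)})^2\}$. In round $t$ use the bandwidth $h\asymp r^{(t-1)}$ and the threshold $C_tr^{(t)}/\sqrt s$, with sufficiently large constants $C_1,\dots,C_T$ chosen in turn. Then w.h.p.
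\[
|\hb^{(T)}-\bb^*|_2\lesssim\sqrt{\frac{s\log p}{N}}+r_n\prod_{t=0}^{T-1}\Big\{s\lambda+(\sqrt s\,r_n)^{2^t}\Big\}.
\]
\end{corollary}

Corollary 1 of \citet{tlmx} keeps only the two extreme terms of the corresponding product. We retain the product because its mixed terms can be larger.

\section{Convergence Rate for Sparse GLM}\label{sec:glm}

\subsection{The Weighted Gradient Step}

Now let $\eta=\bX^\top\bb^*$, $\E(Y\mid\bX)=\psi'(\eta)$ and $\epsilon=Y-\psi'(\eta)$. In this model DISSD divides each gradient by $\psi''$. With
\[
\zeta(x)=\frac{Y-\psi'(\eta+x)}{\psi''(\eta+x)},\qquad\bG(\bu)=\PN\bX\zeta(\bX^\top\bu),
\]
the step is $\ob^{(1)}=\hb^{(0)}+\hO\bG(\bd)$, followed by \eqref{eq:thr}. Identity \eqref{eq:id} holds with $\hH=H=1$.

\subsection{Theoretical Results for GLM}\label{sec:glm_theory}

\begin{condition}\label{c:glm}
The variable $\epsilon$ is sub-Gaussian, $\psi''$ and $\psi'''$ are bounded, and w.h.p.\ $\min_{i\le N}\psi''(\bX_i^\top\bb^*)\ge c_0$ for a constant $c_0>0$.
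\end{condition}

\begin{theorem}\label{thm:glm}
Under Conditions \ref{c:X}, \ref{c:init} and \ref{c:glm}, if $r_n\sqrt{s\log(pN)}\to0$, then the conclusions of Theorem \ref{thm:s} hold.
\end{theorem}

Theorem 4 of \citet{tlmx} assumes $r_ns^{3/2}\log^2p\to0$. Its proof deduces $\max_i|\bX_i|_\infty\lesssim\sqrt{\log p}$ from sub-Gaussianity, which presupposes $\log N\lesssim\log p$. In that regime our assumption is weaker. Theorem \ref{thm:glm} also shows that the factor $s\log^2p$ in front of $r_n^2$ is unnecessary.

\section{Concluding Remarks and Future Study}\label{sec:conclude}

The proof uses $\hO$ only through \eqref{eq:two}, so any matrix with these two properties can replace SCIO. We have treated convergence rates only, and have not revisited the asymptotic normality results of \citet{tlmx}. It would be useful to know whether the bound on $\|\bO\|_{L_1}$ can be weakened to a bound on eigenvalues without changing the rate.

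\section{Appendix}

Appendix \ref{sec:lemmas} collects the tools, Appendices \ref{sec:mproof} and \ref{sec:gproof} prove the theorems, and Appendix \ref{sec:examples} checks the two standard examples. Conditions \ref{c:X} and \ref{c:init} are in force throughout. Fix a constant $C_0\ge1$ so large that w.h.p.\ $\bd\in\cB$, where
\[
r=\max\{C_0r_n,1/N\},\qquad\cB=\{\bu:|\bu|_0\le C_0s,\ |\bu|_2\le r\},\qquad L=s\log(p/r).
\]
Then $\sqrt s\,r\to0$, $\sqrt s\,a\to0$ and $a+\sqrt s\,\lambda r+r^2\lesssim\tau_0$. Also $|\bu|_1\lesssim\sqrt s\,r$ on $\cB$. The inequalities $\log(1/r)\le\log s+1/(rs)$ and $\log N\le\log s+\sqrt{N/s}$ give
\begin{equation}\label{eq:L}
rL\le1+2rs\log p,\qquad\frac LN\le\frac{s\log(pN)}N\lesssim\sqrt s\,a\to0.
\end{equation}
In particular $\sqrt{rL/N}\lesssim(1+\sqrt{rs})\,a$ and $r\sqrt{L/N}\lesssim a$.

\subsection{Technical Lemmas}\label{sec:lemmas}

The first lemma is Bernstein's inequality, in essentially the form used by \citet{cl11}.

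\begin{lemma}\label{lem:bern}
If $\fE(F,1/b)\le\sigma^2$, then $\Prob\{(\PN-\E)F>2\sigma\sqrt{y/N}+by/N\}\le e^{-y}$ for all $y>0$.
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2e^{|x|}$, we have $\E e^{tF}\le\exp(t\E F+t^2\sigma^2)$ for $0<t\le1/b$. Markov's inequality gives $\Prob\{(\PN-\E)F>t\sigma^2+y/(Nt)\}\le e^{-y}$. Take $t=\min\{1/b,\sqrt{y/N}/\sigma\}$.
\end{proof}

If $|F|$ is at most $\theta$ times a product of two sub-Gaussian variables, one can take $\sigma\asymp b\asymp\theta$.

\begin{lemma}\label{lem:scio}
W.h.p.\ the minimizers in \eqref{eq:scio} exist, and any choice of them satisfies \eqref{eq:two}.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bern} with sample size $n^*$ and a union bound, w.h.p.\ $C_M|\hS-\bS|_\infty\le\lambda_l/2$ for all $l$. As $\be_l=\bS\bo_l$, the objective in \eqref{eq:scio} equals, up to an additive constant,
\[
J(\bw)=\tfrac12(\bw-\bo_l)^\top\hS(\bw-\bo_l)+\bw^\top(\hS-\bS)\bo_l+\lambda_l|\bw|_1.
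\]
The middle term is at most $\lambda_l|\bw|_1/2$ in absolute value. Thus $J(\bw)\ge\lambda_l|\bw|_1/2$, while $J(\bo_l)\le3\lambda_l|\bo_l|_1/2$. So minimizers exist and satisfy $|\ho_l|_1\le3C_M$. The optimality condition $|\hS\ho_l-\be_l|_\infty\le\lambda_l$ then gives $|\bS\ho_l-\be_l|_\infty\le5\lambda_l/2$. H\"older's inequality turns these two bounds into \eqref{eq:two}.
\end{proof}

For $\bu\in\cB$ let $Q(\bu)=\{\bw\in\cB:|\bw-\bu|_2\le r^4/\sqrt p\}$. The variable $W=|\bX|_2/\sqrt p$ is sub-Gaussian by Jensen's inequality. Hence so is $A_{\bu}=|\bX^\top\bu|/r+W$, and
\begin{equation}\label{eq:cell}
|\bX^\top\bw|\le rA_{\bu},\qquad|\bX^\top(\bw-\bu)|\le r^4W\qquad\text{for }\bw\in Q(\bu).
\end{equation}

\begin{lemma}\label{lem:unif}
Consider $e^{O(L)}$ functions $\xi(\bu)$ of one observation such that, for all $\bu\in\cB$,
\[
\fE\Big(\sup_{\bw\in Q(\bu)}|\xi(\bw)-\xi(\bm0)|,\ 1/b\Big)\le\sigma^2,\qquad\E\sup_{\bw\in Q(\bu)}|\xi(\bw)-\xi(\bu)|\lesssim r^2.
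\]
Then w.h.p., for all these $\xi$ and all $\bw\in\cB$,
\begin{equation}\label{eq:unif}
\big|(\PN-\E)\{\xi(\bw)-\xi(\bm0)\}\big|\lesssim\sigma\sqrt{L/N}+bL/N+r^2.
\end{equation}
Regular functions satisfy the hypotheses with $\sigma\asymp\sqrt r$ and $b\asymp1$.
\end{lemma}

\begin{proof}
Round each coordinate of $\bw\in\cB$ toward zero to a multiple of $r^4/p$. The result $\bu$ lies in $\cB$, satisfies $\bw\in Q(\bu)$, and takes at most $(3p^2/r^3)^{C_0s}=e^{O(L)}$ values. With $F_{\bu}=\sup_{Q(\bu)}\xi-\xi(\bm0)$,
\[
(\PN-\E)\{\xi(\bw)-\xi(\bm0)\}\le(\PN-\E)F_{\bu}+2\,\E\sup_{Q(\bu)}|\xi-\xi(\bu)|.
\]
Apply Lemma \ref{lem:bern} to each $F_{\bu}$, with $y$ a large multiple of $L$, and take a union bound. The same argument applies to $-\xi$. For the last claim, use \eqref{eq:reg} with $t=r^4/\sqrt p$. The choice $\bu'=\bm0$ gives the first hypothesis. The choice $\bu'=\bu$ gives a second moment of order $r^4$, and hence the second hypothesis.
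\end{proof}

The last tool is needed only for the kernel term and the examples.

\begin{lemma}\label{lem:bv}
Suppose that $\epsilon$ is independent of $\bX$ and has a bounded density, and that $\phi$ has total variation $O(1)$. Then $A\,\phi(\epsilon-\bX^\top\bu)$ is regular for $A=1$ and for $A=\bv^\top\bX$, $|\bv|_2=1$.
\end{lemma}

\begin{proof}
Let $\Phi(z)$ be the variation of $\phi$ on $(-\infty,z]$. Put $Z=\epsilon-\bX^\top\bu'$ and $d=|\bX^\top(\bu-\bu')|+\sqrt p\,tW$. The supremum in \eqref{eq:reg} is at most $|A|V$, where $V=\Phi(Z+d)-\Phi(Z-d)\lesssim1$. Moreover $\E(V\mid\bX)\lesssim\int\{\Phi(z+d)-\Phi(z-d)\}\,\mathrm dz\lesssim d$. Hence $\fE(AV,1)\lesssim\E(A^2e^{C|A|}d)\lesssim|\bu-\bu'|_2+\sqrt p\,t$, by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proofs of the Results in Section \ref{sec:mest_theory}}\label{sec:mproof}

For deterministic $\bu$, split $\bG(\bu)+H\bS\bu=\bR(\bu)+\bU(\bu)$, where
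\[
\bR(\bu)=\bG(\bm0)+\E\bG(\bu)+H\bS\bu,\qquad\bU(\bu)=\bG(\bu)-\bG(\bm0)-\E\bG(\bu).
\]
Since $\E\bG(\bm0)=\bm0$, the vector $\bU(\bu)$ is a centered increment as in \eqref{eq:unif}. Put
\[
D=r^2+r\sqrt{L/N}\quad\text{(smooth loss)},\qquad D=r^2+\sqrt{rL/N}\quad\text{(non-smooth loss)}.
\]
In the non-smooth case \eqref{eq:band} gives $r\asymp r_n\asymp h$ and $L/N=o(r)$. So $D=o(r)$ in both cases. Let $\cV$ consist of the coordinate vectors and of all vectors with $s$ entries equal to $\pm s^{-1/2}$ and the others zero. Then $|\cV|=e^{O(L)}$.

\begin{lemma}\label{lem:inputs}
Under the assumptions of Theorem \ref{thm:s} or \ref{thm:ns}, w.h.p., for all $\bu\in\cB$,
\[
|\bR(\bu)|_\infty\lesssim a+r^2,\qquad\max_{\bv\in\cV}|\bv^\top\bU(\bu)|\lesssim D,\qquad|\hH(\bu)-H|\lesssim D/r.
\]
\end{lemma}

\begin{proof}
\emph{The bound on $\bU$.} Apply Lemma \ref{lem:unif} to $\bv^\top\bX f'(\epsilon-\bX^\top\bu)$, $\bv\in\cV$. For a smooth loss, \eqref{eq:cell} and the Lipschitz property give its hypotheses with $\sigma\asymp b\asymp r$. For a non-smooth loss these functions are regular. In both cases \eqref{eq:unif} is $O(D)$.

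\emph{The bound on $\hH$.} The $k$-th kernel term has mean
\[
\Delta_k\,\E\int\cK(z)\rho(x_k+\bX^\top\bu+hz)\,\mathrm dz=\Delta_k\rho(x_k)+O(r).
\]
With Condition \ref{c:f} this gives $|\E\hH(\bu)-H|\lesssim r\le D/r$. The variance of $\hH(\bm0)$ is $O(1/N)$ in the smooth case and $O(1/(Nr))$ in the non-smooth case. Either way it is $o(D^2/r^2)$, so Chebyshev's inequality controls $\hH(\bm0)-\E\hH(\bm0)$. It remains to bound the centered increments. The functions $f''(\epsilon-\bX^\top\bu)$ and $\cK((\epsilon-\bX^\top\bu-x_k)/h)$ are regular, the latter by Lemma \ref{lem:bv}. By Lemma \ref{lem:unif} their centered increments are $O(\sqrt{rL/N}+L/N+r^2)$. In the smooth case this is $O(D/r)$ and there is no kernel term. In the non-smooth case it is $O(D)$, and hence $O(D/r)$ after division by $h$.

\emph{The bound on $\bR$.} Since $\E X_l\,\E f'(\epsilon)=0$,
\[
G_l(\bm0)=\PN(X_l-\E X_l)f'(\epsilon)+\E X_l\cdot(\PN-\E)f'(\epsilon).
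\]
The second term is $O_\Prob(N^{-1/2})$ uniformly in $l$. Given the noise variables, the first is a sum of independent centered sub-Gaussian terms with total variance proxy $O(\PN f'(\epsilon)^2/N)$. By the law of large numbers and a union bound, $|\bG(\bm0)|_\infty\lesssim a$ w.h.p.

For the deterministic part let $g(y)=\E|f''(\epsilon-y)-f''(\epsilon)|$. Condition \ref{c:f} with $\bu=t\be_1$ gives $\E g(tX_1)\lesssim|t|$. The coordinate $X_1$ is sub-Gaussian with $\E X_1^2\ge1/C_M$, so $\Prob(c\le|X_1|\le1/c)\ge c$ for a constant $c>0$. Substituting $y=tX_1$ on this event shows that, for $x>0$,
\[
c^2\int_{-x}^xg(y)\,\mathrm dy\le\int_{-x/c}^{x/c}\E g(tX_1)\,\mathrm dt\lesssim x^2.
\]
Consequently, for every real $x$,
\[
\E f'(\epsilon-x)-\E f'(\epsilon)=-\int_0^x\Big\{\E f''(\epsilon-y)+\sum_k\Delta_k\rho(x_k+y)\Big\}\mathrm dy=-Hx+O(x^2).
\]
Take $x=\bX^\top\bu$, multiply by $X_l$ and take expectations. This gives $|\E\bG(\bu)+H\bS\bu|_\infty\lesssim\max_l\E|X_l|(\bX^\top\bu)^2\lesssim r^2$.
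\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:s} and \ref{thm:ns}]
Work on the event where $\bd\in\cB$ and the conclusions of Lemmas \ref{lem:scio} and \ref{lem:inputs} hold. Write $\bR=\bR(\bd)$ and $\bU=\bU(\bd)$. Since $D=o(r)$, we have $|\hH|\asymp1$.

\emph{Smooth loss.} Here $D\lesssim a+r^2$ by \eqref{eq:L}. Thus \eqref{eq:id} and \eqref{eq:two} give
\[
|\ob^{(1)}-\bb^*|_\infty\lesssim(D/r)\,r+\lambda\sqrt s\,r+(a+r^2+D)\lesssim\tau_0.
\]
For large $C_\tau$ this error is at most $\tau/2$. Thresholding then removes every coordinate outside $S$ and moves the others by at most $\tau$. This proves Theorem \ref{thm:s}.

\emph{Non-smooth loss.} Now \eqref{eq:L} gives $D\lesssim(1+\sqrt{rs})\,a+r^2\lesssim s^{1/4}\tau_0$. This bound may exceed $\tau$, but few coordinates of the error can be large. Write $\bU=\bU'+\bU''$, where $\bU'$ keeps the $s$ coordinates that are largest in absolute value. Testing against $\cV$ gives
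\[
|\bU'|_\infty\lesssim D,\qquad|\bU'|_1\lesssim\sqrt s\,D,\qquad|\bU''|_\infty\le|\bU'|_1/s\lesssim\tau_0.
\]
By \eqref{eq:id}, $\ob^{(1)}-\bb^*=\bx+\by$, where
\[
\hH\bx=(\hH-H)\bd+\bO\bU',\qquad\hH\by=(\bI-\hO\bS)(H\bd-\bO\bU')+\hO(\bR+\bU'').
\]
The symmetric matrix $\bO$ has norm at most $C_M$ on both $\ell_1$ and $\ell_\infty$. Hence
\[
|\bx|_\infty\lesssim D,\qquad|\bx|_1\lesssim\sqrt s\,D\lesssim s\tau_0,\qquad|\bx|_2^2\le|\bx|_1|\bx|_\infty\lesssim\sqrt s\,D^2\lesssim s\tau_0^2.
\]
Also $|H\bd-\bO\bU'|_1\lesssim\sqrt s\,r$, so \eqref{eq:two} gives $|\by|_\infty\lesssim\tau_0$. Take $C_\tau$ so large that $|\by|_\infty\le\tau/2$. A coordinate $l\notin S$ can then survive thresholding only if $|x_l|\ge\tau/2\ge|y_l|$. Therefore $|\hb^{(1)}|_0\le s+2|\bx|_1/\tau\lesssim s$, and
\[
|\widehat\beta^{(1)}_l-\beta^*_l|\le2\tau\,\ind(l\in S)+2|x_l|\qquad\text{for every }l.
\]
The three bounds on $\bx$ now give Theorem \ref{thm:ns}.
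\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:T}]
The numbers $z_t=\sqrt s\,r^{(t)}$ satisfy $z_{t+1}=sa+(s\lambda+z_t)z_t$, so each of them tends to zero. For $t\ge1$ we have $r^{(t)}\ge\sqrt s\,a$, which ensures \eqref{eq:band}. The theorems therefore apply in every round and give $|\hb^{(t)}-\bb^*|_2\lesssim r^{(t)}$. Let $\pi_t=z_0\prod_{j<t}(s\lambda+z_0^{2^j})$. Expanding the product shows that $\pi_t\lesssim s\lambda+z_0^{2^t}$. If $z_t\lesssim sa+\pi_t$, then $z_{t+1}\lesssim sa+(s\lambda+\pi_t)\pi_t\lesssim sa+\pi_{t+1}$. The claim follows by induction.
\end{proof}

\subsection{Proof of the Result in Section \ref{sec:glm_theory}}\label{sec:gproof}

\begin{proof}[Proof of Theorem \ref{thm:glm}]
By \eqref{eq:id}, \eqref{eq:two} and the thresholding argument for Theorem \ref{thm:s}, it suffices to show that w.h.p.\ $|\bG(\bu)+\bS\bu|_\infty\lesssim a+r^2$ on $\cB$.

Let $M$ be a large multiple of $\sqrt{\log(pN)}$. The assumption on $r_n$ and \eqref{eq:L} give $M\sqrt s\,r\to0$. Put $\chi=\ind\{|\bX|_\infty\le M,\ \psi''(\eta)\ge c_0\}$. W.h.p.\ $\chi=1$ for all $N$ observations. We may thus replace $G_l(\bu)$ by $\PN\xi_l(\bu)$, where $\xi_l(\bu)=\chi X_l\zeta(\bX^\top\bu)$, and independence forces $\Prob(\chi=0)=o(1/N)$.

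When $\chi=1$, the values $\bX^\top\bu$, $\bu\in\cB$, lie in an interval about zero of length $O(M\sqrt s\,r)=o(1)$. On this interval $\psi''(\eta+x)\ge c_0/2$. Differentiation and Taylor's formula then give
\[
|\zeta'(x)|\lesssim1+|\epsilon|,\qquad\E\{\zeta(x)\mid\bX\}=\frac{\psi'(\eta)-\psi'(\eta+x)}{\psi''(\eta+x)}=-x+O(x^2).
\]
The second relation yields $|\E\xi_l(\bu)+(\bS\bu)_l|\lesssim r^2+r\sqrt{\Prob(\chi=0)}\lesssim r^2+a$. Since $|\xi_l(\bm0)|\le|X_l\epsilon|/c_0$, Lemma \ref{lem:bern} gives $\max_l|(\PN-\E)\xi_l(\bm0)|\lesssim a$ w.h.p. By the first relation and \eqref{eq:cell}, the two suprema in Lemma \ref{lem:unif} are at most constant multiples of
\[
r\chi|X_l|(1+|\epsilon|)A_{\bu}\qquad\text{and}\qquad r^4|X_l|(1+|\epsilon|)W.
\]
Using $\chi|X_l|\le M$ inside the exponential only, we may take $\sigma\asymp r$ and $b\asymp rM$. By \eqref{eq:L}, the bound \eqref{eq:unif} is then $O(a+M\sqrt s\,r\,a+r^2)=O(a+r^2)$. Adding the three estimates completes the proof.
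\end{proof}

\subsection{Verification of the Examples}\label{sec:examples}

\begin{proposition}
Suppose that $\epsilon$ is independent of $\bX$, has a bounded density, and satisfies $\E f'(\epsilon)=0$. Then the Huber loss satisfies Conditions \ref{c:f} and \ref{c:s}. The absolute deviation loss satisfies Condition \ref{c:f} and the regularity requirement in Condition \ref{c:ns}. The constants do not depend on $p$.
\end{proposition}

\begin{proof}
For the Huber loss $f'$ is Lipschitz and $f''$ is the indicator of an interval, so $\E|f''(\epsilon-y)-f''(\epsilon)|\lesssim|y|$. For the absolute deviation loss $f''=0$ and $f'$ is a step function with one jump. Lemma \ref{lem:bv} gives regularity in both cases.
\end{proof}

\end{document}
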